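# Counterclockwise Dissipativity, Affine Potential Games and Hidden Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless payoff mechanism is known to be counterclockwise dissipative (CCW) exactly when it is a potential game. We ask whether CCW mechanisms with memory are potential games too, with some players unobserved. For bounded mechanisms with fading memory the answer is yes, up to an arbitrarily small error. We prove that such a mechanism is CCW if and only if, for every bound on the speed of the population state, its payoffs can be approximated uniformly for all time by an *affine* potential game with finitely many hidden two-strategy populations. The design consists of a symmetric payoff matrix, constant payoffs and population sizes. The hidden populations share one prescribed learning rule. It can be Smith's rule, the BNN rule, or any well-behaved rule that responds linearly to small payoff gaps and without bound to large ones. The approximation holds from time zero for a suitable initial hidden state, and after a fixed transient for every other one. For mechanisms that are not CCW, we determine the optimal error exactly. Examples show that exact realization can be impossible and that the number of hidden populations cannot be bounded in advance.

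## I. Introduction

In a population game, many agents repeatedly revise their strategies in response to payoffs [2]. A learning rule describes the revisions, and a payoff mechanism determines the payoffs from the population state. The mechanism may have memory, as when prices are smoothed or congestion is forecast.

Memory can also be a symptom of incomplete observation. Suppose that the observed population plays a memoryless game with other populations that we do not see. The hidden populations take time to adapt, so the observed payoffs depend on the past. This paper determines which dynamic mechanisms can be explained in this way by a potential game.

### A. Background On CCW Mechanisms And Potential Games

Martins, Certório and Hankins [1] brought Angeli's counterclockwise dissipativity [3] to population games. They showed that CCW mechanisms lead every well-behaved rule to Nash equilibria. They also proved that a memoryless mechanism is CCW exactly when it is a potential game in the sense of [4], and on that basis they regard CCW mechanisms as an extension of potential games. Jeng and Martins [5] later constructed Lyapunov functions from CCW storage functions, explicitly so for a class of anticipatory mechanisms.

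**An open point:** The characterization in [1] says nothing about mechanisms with memory, and there is reason to expect that they are much richer than potential games. Cross effects in a potential game are symmetric, and learning populations have no inertia. CCW mechanisms can have nonsymmetric transfer functions and resonant poles.

### B. Main Objective

We seek a version of [1, Theorem 1] for mechanisms with memory. We allow only the simplest potential games, those with payoffs $Ax+b$ and $A=A'$. We also fix the hidden rule beforehand, so that the mechanism cannot be encoded in the agents' behavior.

### C. Contributions And Limitations Of Our Approach

Our results concern bounded mechanisms with fading memory (Assumption 1) and hidden rules satisfying Assumption 2.

- **C1** Corollary 1 shows that a mechanism is CCW if and only if, at every speed bound, affine potential games with hidden populations emulate it arbitrarily well over an infinite horizon. After a transient, the initial hidden state is irrelevant to this guarantee.
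- **C2** Theorem 1 gives the optimal emulation error for any mechanism. It equals the supremum of the work per unit length along periodic trajectories that obey the speed bound.
- **C3** Corollary 2 transfers the approximation to closed-loop trajectories and Nash equilibria.

The limitations are as follows.

- **L1** Emulation is approximate, and the number of hidden populations is unbounded. Both features are unavoidable (§V). We give no upper estimates for that number, the population sizes or the matrix entries.
- **L2** The game depends on the speed bound and on the hidden rule. Its potential need not be concave.
- **L3** Assumption 2 excludes some hidden rules, such as the pure replicator rule and rules with bounded switching rates. It does not restrict the observed population.

### D. Outline of the Paper

The model is in §II. In §III we approximate a mechanism by a gradient flow that tolerates disturbances. In §IV we turn that flow into an affine game and discuss related work. Examples are in §V and conclusions in §VI.

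**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $[a]_+:=\max\{a,0\}$. A function is smooth on a closed set if it is $C^\infty$ on a neighborhood of that set.

## II. Framework and Problem Formulation

The observed population has $n\ge2$ strategies. We normalize its payoffs to sum to zero, which changes neither best responses nor the CCW property. We place the origin at the barycenter of the simplex and use orthonormal coordinates. The state space $\mathbb X$ is then a compact convex subset of the unit ball of $\mathbb R^d$, $d=n-1$, with $0$ in its interior. Payoffs lie in $\mathbb R^d$.

### A. Payoff Mechanisms With Fading Memory

Let $\Omega_L$ be the set of $L$-Lipschitz maps $(-\infty,0]\to\mathbb X$. It is a compact metrizable space under locally uniform convergence. Inputs $x:[0,\infty)\to\mathbb X$ are Lipschitz and start from rest, meaning that we set $x(t)=x(0)$ for $t<0$. The history at time $t$ is $x^t(s):=x(t+s)$, $s\le0$.

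**Assumption 1.** The mechanism $\mathfrak F$ is given by $p(t)=H(x^t)$, where $\|H\|\le\beta<\infty$ and $H$ is continuous on each $\Omega_L$.

This is fading memory in the sense of Boyd and Chua [6]. It covers continuous games, delays and stable linear time invariant (LTI) mechanisms. The *stationary game* $\mathcal F(x)$ is the value of $H$ at the constant history $x$.

**Definition 1 [CCW].** The mechanism is CCW if the work it does is bounded above:
$$\sup_{T>0,\ x\text{ Lipschitz}}\ \int_0^Tp'\dot x\,dt<\infty.\tag{1}$$

For bounded Lipschitz outputs, integration by parts shows that (1) is equivalent to the lower bound on $\int_0^T\dot p'x\,dt$ used in [1].

### B. Hidden Populations And Their Rule

Each hidden population has two strategies. Let $z\in[0,1]$ be the share using the first, and let the payoffs be $(r,0)$. A locally Lipschitz rule $\mathcal T$ gives
$$\dot z=v(z,r):=(1-z)\mathcal T_{21}-z\mathcal T_{12}.$$
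The rule is *well-behaved* if it satisfies positive correlation and Nash stationarity [1]. Here this means that $v>0$ if $r>0$ and $z<1$, that $v<0$ if $r<0$ and $z>0$, and that $v=0$ otherwise.

**Assumption 2.** The hidden rule is well-behaved, and:

1. There are $\bar z\in(0,1)$ and $c>0$ such that $v(z,r)/r\to c$ as $(z,r)\to(\bar z,0)$ with $r\ne0$.
2. For every $\delta\in(0,1)$, as $r\to\infty$,
$$\min_{z\le1-\delta}v(z,r)\to\infty,\qquad \max_{z\ge\delta}v(z,-r)\to-\infty.$$

**Example 1.** For the Smith, Brown–von Neumann–Nash (BNN) and replicator rules, $v$ is respectively
$$(1-z)[r]_+-z[-r]_+,\qquad(1-z)^2[r]_+-z^2[-r]_+,\qquad z(1-z)r.$$
Every conic combination with positive weight on Smith or BNN satisfies Assumption 2 with $\bar z=1/2$. This includes all three rules simulated in [1].

### C. Affine Potential Games And Emulation

**Definition 2 [Affine potential game].** An affine potential game with $m$ hidden populations consists of masses $\mu_1,\dots,\mu_m>0$ and a polynomial $\Phi(x,z)$ of degree at most two on $\mathbb X\times[0,1]^m$. The observed payoff $\tilde p$ and the hidden dynamics are
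$$\tilde p=\nabla_x\Phi,\qquad r_j=\frac1{\mu_j}\frac{\partial\Phi}{\partial z_j},\qquad\dot z_j=v(z_j,r_j).\tag{2}$$

Equivalently, $(\tilde p,r)=A(x,\mu_1z_1,\dots,\mu_mz_m)+b$ with $A=A'$. This is a multi-population potential game as in [4].

**Definition 3 [Emulation].** The game *emulates $\mathfrak F$ at speed $L$ with error $e$* if there are a map $z^*:\mathbb X\to[0,1]^m$ and a time $t_0$ such that, for every $L$-Lipschitz input,
$$\|\tilde p(t)-H(x^t)\|\le e\tag{3}$$
holds in both of the following cases:

- for all $t\ge0$, when $z(0)=z^*(x(0))$;
- for all $t\ge t_0$, when $z(0)\in[0,1]^m$ is arbitrary.

## III. Circulation And Gradient Realizations

Assumption 1 is in force throughout this section.

### A. Circulation

**Definition 4.** The *circulation* of $\mathfrak F$ at speed $L$ is
$$\omega_L:=\sup_\gamma\frac{\oint H(\gamma^t)'\dot\gamma\,dt}{\oint\|\dot\gamma\|\,dt}.\tag{4}$$
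Here $\gamma:\mathbb R\to\mathbb X$ ranges over nonconstant periodic $L$-Lipschitz maps, and the integrals cover one period.

Clearly $\omega_L\le\beta$. The ratio tends to zero for loops that shrink to a point, so $\omega_L\ge0$.

**Proposition 1.** Every $L$-Lipschitz input satisfies
$$\int_0^TH(x^t)'\dot x\,dt\le\omega_L\int_0^T\|\dot x\|\,dt+4\beta.\tag{5}$$
Moreover, $\mathfrak F$ is CCW if and only if $\omega_L=0$ for all $L$.

**Proof of Proposition 1.** Form a periodic trajectory that follows $x$ on $[0,T]$, returns straight to $x(0)$ at speed $L$, and pauses for a time $T_1$. As $T_1\to\infty$, the histories during the motion converge to those obtained from rest. Hence the work along the closed path, started from rest, is at most $\omega_L$ times its length. The return segment has length at most $2$, which gives (5).

If every $\omega_L$ vanishes, (5) implies (1). Conversely, suppose that a loop $\gamma$ has positive work, and take $x(t)=\gamma(t)$ for $t\ge0$. Uniform continuity gives $H(x^t)-H(\gamma^t)\to0$, so the work diverges. $\square$

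### B. A Filter Bank With A Gradient Structure

The next result combines the filters of Boyd and Chua [6] with Willems' available storage [7]. The difficulty is that a uniformly small payoff error can do unbounded work over a long trajectory. The term proportional to $\|x-w\|$ in Step 3 absorbs that work.

**Proposition 2.** Let $L,\epsilon>0$. There are

- a linear system $\dot y=g(x,y):=-\Lambda(y-Cx)$ on some $\mathbb R^{D_0}$, with $\Lambda$ diagonal and positive definite,
- a smooth function $E$ on $\mathbb X\times\mathbb R^{D_0}$, and
- a continuous, compactly supported field $M$ of symmetric positive semidefinite matrices on $\mathbb X\times\mathbb R^{D_0}$,

such that
$$\nabla_yE=-(I+M)g.\tag{6}$$
In addition, for every $L$-Lipschitz input, the solution $y^\circ$ with $y^\circ(0)=Cx(0)$ satisfies
$$\|\nabla_xE(x(t),y^\circ(t))+H(x^t)\|\le\omega_L+8\epsilon,\qquad t\ge0.\tag{7}$$

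**Proof of Proposition 2.** Write $\omega=\omega_L$.

*Step 1: Filters.* Choose $\theta\in(0,1)$ with $\|H(\theta\xi)-H(\xi)\|\le\epsilon$ for all $\xi\in\Omega_L$. Put $\mathbb Y=\mathbb X/\theta$ and $\bar L=L/\theta$. Call a trajectory or history *admissible* if it is $\mathbb Y$-valued and $\bar L$-Lipschitz. For admissible histories define $\bar H(\xi)=H(\theta\xi)$ and
$$q_k(\xi)=\int_0^\infty ke^{-ks}\xi(-s)\,ds,\qquad k=1,2,\dots$$
These maps are continuous. They separate histories, because the substitution $t=e^{-s}$ turns them into moments on $[0,1]$. By the Stone–Weierstrass theorem, there are $N$ and a polynomial map $h$ of $q=(q_1,\dots,q_N)$ with $\|h(q(\xi))-\bar H(\xi)\|\le\epsilon$ for all admissible $\xi$. Along an admissible trajectory $w$, the filters obey $\dot q_k=k(w-q_k)$.

*Step 2: Storage.* For $y=(w,q)\in\mathbb Y^{N+1}$, let
$$S(y):=\sup\int_0^T\big(h(q)'\dot w-(\omega+\epsilon)\|\dot w\|\big)dt,\tag{8}$$
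where the supremum is over $T\ge0$ and admissible trajectories with initial data $y$. Applying (5) to $\theta w$ gives $0\le S(w,\dots,w)\le4\beta/\theta$.

A change $\Delta$ in $q(0)$ changes $q(t)$ by at most $e^{-t}\|\Delta\|$. Since $h$ is Lipschitz on $\mathbb Y^N$ and $\|\dot w\|\le\bar L$, the function $S$ is finite and uniformly Lipschitz in $q$. Moving straight from $w$ to $\tilde w$ at speed $\bar L$ changes both $q$ and the integral by $O(\|w-\tilde w\|)$. Hence $S$ is Lipschitz in $w$ too. Concatenating trajectories gives, almost everywhere along any admissible trajectory,
$$\dot S\le-h(q)'\dot w+(\omega+\epsilon)\|\dot w\|.\tag{9}$$

*Step 3: Coupling to the input.* Let $c_h$ bound $\|\frac d{dt}h(q)\|$, which is a polynomial expression in $(w,q)\in\mathbb Y^{N+1}$. Choose $\tau\in(0,1/N)$ so that $c_h\tau\le\epsilon$ and so that $H$ varies by at most $\epsilon$ between members of $\Omega_L$ at uniform distance at most $\tau L$. Define $g$ by
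$$\dot w=(x-w)/\tau,\qquad\dot q_k=k(w-q_k).\tag{10}$$
Its rest state $Cx$ is $w=q_1=\dots=q_N=x$. The rates $1/\tau,1,\dots,N$ are distinct, so we may use linear coordinates for $y$ in which $\Lambda$ is diagonal. In these coordinates put
$$Q:=\tfrac12(y-Cx)'\Lambda(y-Cx),\qquad\text{so that }\nabla_yQ=-g.$$

Let $\mathbb D:=\{(x,w,q)\in\mathbb Y^{N+2}:\|x-w\|\le\tau\bar L\}$. This set is compact and convex, with $0$ in its interior. It and its dilates are forward invariant under the *frozen flow*, by which we mean (10) with $x$ constant.

For an $L$-Lipschitz input starting from rest, $w$ is $L$-Lipschitz and $(x,y^\circ)$ stays in $\theta\mathbb D$. The choices of $h$, $\theta$ and $\tau$ then give
$$\|h(q(t))-H(x^t)\|\le3\epsilon.\tag{11}$$

On $\mathbb D$ define the Lipschitz function
$$E_0(x,y):=S(y)-h(q)'(x-w)+(\omega+2\epsilon)\|x-w\|.$$
It satisfies $\|\nabla_xE_0+h(q)\|\le\omega+2\epsilon$ almost everywhere. Along the frozen flow, $w$ is admissible, $\|x-w\|=\tau\|\dot w\|$ and $\frac d{dt}\|x-w\|=-\|\dot w\|$. By (9),
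$$\dot E_0\le(c_h\tau-\epsilon)\|\dot w\|\le0.$$
The frozen flow converges to $Cx$, so $E_0(x,y)\ge S_0(x):=S(Cx)$. In particular, for $\tilde x$ near $x$,
$$S_0(\tilde x)\le E_0(\tilde x,Cx)=S_0(x)-h(x,\dots,x)'(\tilde x-x)+(\omega+2\epsilon)\|\tilde x-x\|.$$
It follows that $\|\nabla S_0(x)+h(x,\dots,x)\|\le\omega+2\epsilon$ almost everywhere.

*Step 4: Smoothing.* Choose $\eta>0$ with $\eta\|\nabla_xQ\|\le\epsilon$ on $\mathbb D$. Choose $\kappa>0$ so that $\|h(q)-h(x,\dots,x)\|\le\epsilon$ wherever $\eta Q\le\kappa$ in $\mathbb D$. Put
$$E_1:=\max\{E_0+\eta Q,\ S_0+\kappa\}.$$
The second branch can be active only where $\eta Q\le\kappa$, and neither branch increases along the frozen flow. Thus, almost everywhere,
$$\|\nabla_xE_1+h(q)\|\le\omega+3\epsilon,\qquad\nabla_yE_1'g\le0.$$
There is also $\varrho>0$ such that $E_1=S_0+\kappa$ wherever $\|y-Cx\|\le2\varrho$.

Fix $\theta<\theta_0<\theta_1<1$. On $\theta_1\mathbb D$, let $E_2$ be $\eta Q$ plus the mollification of $E_1$ at a small scale $\varsigma$. Since $E_1$, $g$ and $h$ are Lipschitz on $\mathbb D$, for small $\varsigma$ we have
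$$\|\nabla_xE_2+h(q)\|\le\omega+5\epsilon,\qquad\nabla_yE_2'g\le O(\varsigma)-\eta\|g\|^2.\tag{12}$$
Where $\|y-Cx\|\le\varrho$, the mollified term depends only on $x$, so $\nabla_yE_2=-\eta g$. Elsewhere $\|g\|$ is bounded below. For small $\varsigma$, therefore, $\nabla_yE_2'g<0$ whenever $g\ne0$.

*Step 5: Extension to all $y$.* Let $\psi\ge0$ be smooth and vanish exactly on $\theta_0\mathbb D$. For $x$ in the interior of $\theta_0\mathbb Y$, let $W(x,y)$ be the integral of $\psi$ along the forward frozen trajectory. That trajectory enters $\theta_0\mathbb D$ in a locally bounded time and stays there. Hence $W$ is smooth, vanishes on $\theta_0\mathbb D$, and satisfies $\nabla_yW'g=-\psi$.

Take a smooth cutoff $\chi$ that equals $1$ near $\theta_0\mathbb D$ and is supported in the interior of $\theta_1\mathbb D$. Set $E_3:=\chi E_2+c_1W$. On the compact transition region $\psi$ is bounded below. So for large $c_1$, we have $\nabla_yE_3'g<0$ whenever $x\in\mathbb X$ and $g\neq0$.

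We repeat this device far away. Let $Q_1>\max_{\mathbb D}Q$. Choose a smooth $\vartheta$ that vanishes up to $Q_1$, has positive slope afterward, and has slope $1$ beyond $Q_1+1$. Let $\chi_1$ be a smooth cutoff equal to $1$ up to $Q_1+1$ and to $0$ beyond $Q_1+2$. For large $c_2$, the function
$$E:=\chi_1(Q)E_3+c_2\vartheta(Q)$$
again satisfies $\nabla_yE'g<0$ whenever $g\ne0$. It agrees with $E_2$ near $\theta\mathbb D$, so (11) and (12) give (7).

*Step 6: The metric.* A system with a strict Lyapunov function is a gradient system for some metric away from its equilibria [8]. We need the metric at the equilibria as well. With $f:=-\nabla_yE$ and $g\ne0$, put
$$R:=\frac{f'g}{\|g\|^2}\Big(I-\frac{gg'}{\|g\|^2}\Big)+\frac{ff'}{f'g}.$$
Then $R\succ0$ and $Rg=f$. Where $f=ag$ for a scalar $a$, we have $R=aI$. Thus $R=\eta I$ near $\{g=0\}$, where it extends smoothly, and $R=c_2I$ for $Q\ge Q_1+2$. Consequently $R\succeq\lambda I$ for some $\lambda\in(0,c_2]$.

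Modify $\vartheta$ beyond $Q_1+3$ so that the slope of $c_2\vartheta$ decreases to $\lambda$ and then stays there. We still have $R\succeq\lambda I$, and now $R=\lambda I$ outside a compact set. Replacing the coordinate $y$ by $\sqrt\lambda\,y$ gives (6) with $M=R/\lambda-I$. $\square$

### C. Removing The Metric

The matrix $M$ depends on both $x$ and $y$, so a fixed rule cannot supply it. We reproduce its effect by making $y$ drag extra variables along tight spirals. The spirals are those of Nash's $C^1$ embedding construction [9].

**Proposition 3.** Let $L,\epsilon>0$. There are a smooth function $\Psi$ on some $\mathbb X\times\mathbb R^D$, a cube $\mathbb B=[-\rho,\rho]^D$, a map $\zeta^*:\mathbb X\to\mathbb B$, and numbers $t_1>0$ and $0<\delta\le\min\{1,\epsilon\}$ with the following properties.

**(a)** If $|\zeta_i|\ge\rho$, then $\operatorname{sgn}(\zeta_i)\,\partial\Psi/\partial\zeta_i\le-1$.

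**(b)** Let $x$ be an $L$-Lipschitz input and let $t_*\geq 0$. Suppose that a $C^1$ curve $\zeta:[t_*,\infty)\to\mathbb B$ satisfies $\|\dot\zeta-\nabla_\zeta\Psi(x,\zeta)\|\le\delta$. Then
$$\|\nabla_x\Psi(x(t),\zeta(t))-H(x^t)\|\le\omega_L+9\epsilon$$
for all $t\ge t_*+t_1$. If $t_*=0$ and $\zeta(0)=\zeta^*(x(0))$, the bound holds for all $t\ge0$.

**Proof of Proposition 3.** Take $g$, $E$ and $M$ from Proposition 2. Fix $\rho\ge2$ so large that $\operatorname{sgn}(y_i)g_i\le-1$ when $|y_i|\ge\rho$. Require also that $(-\rho,\rho)^{D_0}$ contain all values of $y^\circ$ and the $y$-projection of the closed unit neighborhood of $\operatorname{supp}M$. The number $\delta$ will be fixed at the end.

Take a smooth locally finite partition $\sum_l\chi_l^2=1$ whose supports have small diameter, less than $1$. Freeze $M$ at one point of each support that meets its domain, and write each frozen matrix as a sum of matrices $bb'$. This gives finitely many smooth compactly supported functions $\alpha_i(x,y)$ and constant vectors $b_i$ with
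$$\Big\|M-\sum_i\alpha_i^2b_ib_i'\Big\|\le\delta/2.$$
Let $\varphi(x,y)$ be the vector formed by the pairs
$$\varpi^{-1}\alpha_i(x,y)\big(\cos(\varpi b_i'y),\ \sin(\varpi b_i'y)\big).$$
Write $\varphi_x$ and $\varphi_y$ for its partial Jacobians. The cross terms cancel in
$$\varphi_y'\varphi_y=\sum_i\alpha_i^2b_ib_i'+\varpi^{-2}\sum_i\nabla_y\alpha_i\nabla_y\alpha_i'.$$
For large $\varpi$, therefore,
$$\|M-\varphi_y'\varphi_y\|\le\delta,\qquad\|\varphi_x\|\le\delta,\qquad\|\varphi\|\le\delta.\tag{13}$$

Set $\zeta=(y,u)$ and $\zeta^*(x)=(Cx,\varphi(x,Cx))$. For $K\ge1$, define
$$\Psi(x,\zeta):=-E(x,y)-\tfrac K2\|\varphi(x,y)-u\|^2.$$
If $|y_i|\ge\rho$, then $M$ and $\varphi$ vanish nearby and $\partial\Psi/\partial y_i=g_i$. Also $\partial\Psi/\partial u_i=K(\varphi_i-u_i)$. This proves (a).

For (b), put $\sigma:=K(\varphi-u)$ and $\nu:=\sigma-\varphi_yg$. The constants in $O(\cdot)$ below do not depend on $\delta$, $\varphi$, $K$ or the trajectory. Note that $\|\varphi_y\|^2\le\|M\|+1$. By (6) and (13),
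$$\dot u=\sigma+O(\delta),\qquad\dot y=(I+M)g-\varphi_y'\sigma+O(\delta)=g-\varphi_y'\nu+O(\delta).\tag{14}$$
Substituting into $\dot\sigma=K(\varphi_x\dot x+\varphi_y\dot y-\dot u)$ gives
$$\dot\nu=-K(I+\varphi_y\varphi_y')\nu+K\,O(\delta)-\tfrac d{dt}(\varphi_yg).$$
By (14), the last term has norm at most $c_\varphi(1+\|\nu\|)$, where $c_\varphi$ does not depend on $K$. Taking $K\ge2c_\varphi/\delta$, we obtain
$$\|\nu(t)\|\le e^{-K(t-t_*)/2}\|\nu(t_*)\|+O(\delta).$$
Furthermore,
$$\tfrac d{dt}(y-y^\circ)=-\Lambda(y-y^\circ)+O(\delta+\|\nu\|).$$

Thus $\|\nu\|+\|y-y^\circ\|$ is $O(\delta)$ plus a transient that decays uniformly over initial states in $\mathbb B$. Choose $t_1$ so that the transient is at most $\delta$ from time $t_*+t_1$ on. There is no transient when $t_*=0$ and $\zeta(0)=\zeta^*(x(0))$, because then $\nu(0)=0$ and $y(0)=y^\circ(0)$. In both cases,
$$\nabla_x\Psi=-\nabla_xE(x,y)-\varphi_x'\sigma=-\nabla_xE(x,y^\circ)+O(\delta).$$
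For small $\delta$, (7) now gives (b). $\square$

## IV. Affine Potential Games And Main Results

### A. Emulation Theorem

> **Theorem 1.** Let $\mathfrak F$ satisfy Assumption 1, let the hidden rule satisfy Assumption 2, and let $L>0$.
>
> **(a)** For every $e>\omega_L$, some affine potential game emulates $\mathfrak F$ at speed $L$ with error $e$.
>
> **(b)** No affine potential game does so with error $e<\omega_L$.

Two comments precede the proof.

**(i)** The proof of (b) works for every smooth potential and every positively correlated hidden rule. Hence nonlinear payoffs and specially designed rules cannot lower the optimal error.

**(ii)** Apply (7) to constant inputs. Since $\nabla_yE=0$ at rest, $\mathcal F$ is within $\omega_L+8\epsilon$ of the gradient of $x\mapsto-E(x,Cx)$. If $\mathfrak F$ is CCW, then $\mathcal F$ is a uniform limit of gradients and so is a potential game. For memoryless mechanisms this agrees with [1, Theorem 1].

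**Proof of Theorem 1.** We begin with (b). Along (2),
$$\dot\Phi=\tilde p'\dot x+\sum_j\mu_jr_jv(z_j,r_j)\ge\tilde p'\dot x.$$
Hence $\int_0^T\tilde p'\dot x\,dt\le\max\Phi-\min\Phi$. Use an $L$-Lipschitz loop $\gamma$ as input and average over many periods. Since $H(x^t)-H(\gamma^t)\to0$, (3) gives $\oint H(\gamma^t)'\dot\gamma\,dt\le e\oint\|\dot\gamma\|\,dt$. Thus $e\ge\omega_L$.

For (a), apply Proposition 3 with $\epsilon=(e-\omega_L)/10$. Large populations will carry $\zeta$, and small populations will produce the nonlinearity of $\Psi$.

*Step 1: A piecewise quadratic potential.* Consider functions of the form
$$P(x,\zeta)+\tfrac12\sum_{j=1}^J[\ell_j(x,\zeta)]_+^2,\tag{15}$$
where $P$ has degree at most two and each $\ell_j$ is affine. They form a vector space, because $-[\ell]_+^2=[-\ell]_+^2-\ell^2$.

On a compact convex set, they approximate every smooth function in $C^1$. Indeed, polynomials do so, and every polynomial is a linear combination of powers of linear forms. A power of one variable is approximated in $C^1$ by replacing its second derivative with a step function and integrating twice.

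Choose $\Psi_1$ of the form (15) with $\|\nabla\Psi_1-\nabla\Psi\|\le\delta/3$ for $x\in\mathbb X$ and $\|\zeta\|_\infty\le\rho+1$. Put
$$\Psi_2:=\Psi_1-c_3\sum_i\big([\zeta_i-\rho]_+^2+[-\zeta_i-\rho]_+^2\big).$$
Then $\nabla\Psi_2=\nabla\Psi_1$ on $\mathbb X\times\mathbb B$. For large $c_3$,
$$|\zeta_i|=\|\zeta\|_\infty\ge\rho\quad\Longrightarrow\quad\operatorname{sgn}(\zeta_i)\,\partial\Psi_2/\partial\zeta_i\le-2/3.\tag{16}$$
For $\|\zeta\|_\infty\le\rho+1$, this follows from Proposition 3(a). Beyond that, the added term dominates, since $\nabla\Psi_1$ grows at most linearly.

Write $\Psi_2$ in the form (15) and define the quadratic polynomial
$$\Phi:=P(x,\zeta)+\sum_{j=1}^J\big(s_j\ell_j(x,\zeta)-\tfrac12s_j^2\big).$$
It satisfies
$$\nabla_{(x,\zeta)}\Phi-\nabla\Psi_2=\sum_j\big(s_j-[\ell_j]_+\big)\nabla\ell_j.\tag{17}$$
We next express $\zeta$ and $s$ as affine functions of hidden shares.

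*Step 2: Large populations.* For $i\le D$, introduce a population of mass $ck^2$ and set $\zeta_i=k(z_i-\bar z)$. With $F_i:=\partial\Phi/\partial\zeta_i$, equation (2) becomes
$$\dot\zeta_i=k\,v\Big(\bar z+\frac{\zeta_i}k,\ \frac{F_i}{ck}\Big).\tag{18}$$
By Assumption 2.1, the right side tends to $F_i$ as $k\to\infty$, uniformly for bounded $(\zeta_i,F_i)$. Fix $k$ so large that the range $\mathbb K$ of $\zeta$ contains $\mathbb B$ in its interior and
$$\|\dot\zeta-F\|\le\delta/3\quad\text{if }\zeta\in\mathbb B\text{ and }\|F\|\le1+\max_{\mathbb X\times\mathbb B}\|\nabla\Psi\|.\tag{19}$$

*Step 3: Small populations.* Choose $U>1$ with $\ell_j\le U$ on the compact set $\mathbb X\times\mathbb K$ for every $j$. For $j\le J$, introduce a population of mass $\mu$ and set $s_j=Uz_{D+j}$. Then
$$\dot s_j=U\,v\Big(\frac{s_j}U,\ \frac U\mu(\ell_j-s_j)\Big).$$
The right side of (18) is bounded on the whole state space, independently of $\mu$. Hence $|\dot\ell_j|\le c_4$ for a constant $c_4$ that does not depend on $\mu$ or on the $L$-Lipschitz input.

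Choose $\delta_1\in(0,1)$ with $\delta_1\sum_j\|\nabla\ell_j\|\le\delta/3$. There are two ways in which $s_j$ can be far from $[\ell_j]_+$.

- If $s_j\ge[\ell_j]_++\delta_1$, the share is at least $\delta_1/U$ and the payoff is at most $-U\delta_1/\mu$.
- If $s_j\le[\ell_j]_+-\delta_1$, the share is at most $1-\delta_1/U$ and the payoff is at least $U\delta_1/\mu$.

By Assumption 2.2, we can fix $\mu$ so small that in both cases $s_j$ moves toward $[\ell_j]_+$ at speed at least $c_4+U$. The initial gap is at most $U$. Therefore $|s_j-[\ell_j]_+|\le\delta_1$ for all $t\ge1$, and for all $t\ge0$ if the initial gap is zero. At these times, (17) gives
$$\|\nabla_{(x,\zeta)}\Phi-\nabla\Psi_2\|\le\delta/3.\tag{20}$$

*Step 4: Entering the cube.* Suppose that (20) holds and $|\zeta_i|=\|\zeta\|_\infty\ge\rho$. By (16), $\operatorname{sgn}(\zeta_i)F_i\le-1/3$. Also $z_i>\bar z$ if $\zeta_i>0$, and $z_i<\bar z$ if $\zeta_i<0$. Since the rule is well-behaved, $\operatorname{sgn}(\zeta_i)\dot\zeta_i<0$. Compactness bounds this quantity away from zero.

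It follows that $\zeta$ enters $\mathbb B$ by a time $t_*\ge1$ that is independent of the input and the initial state, and that it stays there. From then on, (19), (20) and the choice of $\Psi_1$ give
$$\|\dot\zeta-\nabla_\zeta\Psi\|\le\delta,\qquad\|\tilde p-\nabla_x\Psi\|\le2\delta/3\le\epsilon.$$
Proposition 3(b) yields (3) for $t\ge t_0:=t_*+t_1$.

Finally, define $z^*(x)$ by $\zeta=\zeta^*(x)$ and $s_j=[\ell_j(x,\zeta^*(x))]_+$. From this initial state all the estimates hold from time zero, and so does (3). $\square$

### B. Characterization Of CCW Mechanisms

Theorem 1 and Proposition 1 together answer the question of §I-B.

> **Corollary 1.** Under Assumptions 1 and 2, $\mathfrak F$ is CCW if and only if, for all $L,\epsilon>0$, some affine potential game emulates it at speed $L$ with error $\epsilon$.

The speed restriction is harmless in feedback. Let the observed population follow any locally Lipschitz rule, with dynamics $\dot x=\mathcal V(x,p)$. Fix
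$$L>\max\{\|\mathcal V(x,p)\|:x\in\mathbb X,\ \|p\|\le\beta+1\}.$$

> **Corollary 2.** Under Assumptions 1 and 2, let $\mathfrak F$ be CCW. For each $\epsilon\in(0,1]$, take an affine potential game that emulates it at speed $L$ with error $\epsilon$.
>
> **(a)** The solution of (2) and $\dot x=\mathcal V(x,\tilde p)$ with $z(0)=z^*(x(0))$ satisfies $\|\tilde p(t)-H(x^t)\|\le\epsilon$ for all $t\ge0$. If $\dot x=\mathcal V(x,H(x^t))$ has a unique solution from $x(0)$, the observed trajectories converge to it locally uniformly as $\epsilon\to0$.
>
> **(b)** Every Nash equilibrium $(x,z)$ of the affine game satisfies $(\tilde x-x)'\mathcal F(x)\le2\epsilon$ for all $\tilde x\in\mathbb X$.

**Proof of Corollary 2.** For (a), (3) gives $\|\dot x(0)\|<L$. Suppose that the speed first reaches $L$ at time $T$. Applying (3) to the input stopped at $T$ gives $\|\tilde p(T)\|\le\beta+1$, which contradicts the choice of $L$. So (3) holds for all time. By the Arzelà–Ascoli theorem, the trajectories have locally uniform subsequential limits as $\epsilon\to0$. Continuity of $H$ and $\mathcal V$ shows that each limit solves the original feedback equation.

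For (b), the hidden state is stationary under the constant input $x$. Since (3) eventually holds from every hidden state, $\|\tilde p-\mathcal F(x)\|\le\epsilon$. The claim follows because $x$ is a best response to $\tilde p$ and $\mathbb X$ has diameter at most $2$. $\square$

### C. Comparing With Other Realization Results

The closest results for games are [1, Theorem 1] and its smooth antecedent in [3], both for memoryless maps. The storage functions in [5] certify stability, but they do not realize the mechanism's internal state through populations with a prescribed rule.

Exact realization by gradient systems requires reciprocity. Willems [7] developed the linear theory, and nonlinear versions appear in [10], [11]. Corollary 1 shows that, for the games considered here, reciprocity leaves no constraint under uniform approximation. Only the work inequality (1) remains.

Boyd and Chua [6] approximate every fading memory operator over an infinite horizon, but their approximants need not be CCW. Tao [12] uses Nash's embedding theorem to place autonomous flows inside potential wells. Proposition 3 borrows the idea of trading a metric for extra dimensions. Potential wells have inertia and general smooth potentials, whereas Definition 2 allows only first-order dynamics and quadratic potentials.

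Our games resemble neural networks with symmetric weights. Šíma and Orponen [13] show that such networks can simulate convergent discrete computations. Scellier and Mishra [14] approximate static maps by networks with diodes and amplifiers. The small populations above play the role of their diodes. Theorem 1 concerns a different task, following a persistent input for all time, and identifies the exact obstruction to it.

## V. Examples

The two examples below explain limitation L1. Both satisfy Assumption 1.

### A. A Nonreciprocal Mechanism

Let $n=3$ and consider
$$\dot q=B(x-q),\quad q(0)=x(0),\qquad p=q-x,\qquad B=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.\tag{21}$$
It is CCW, because
$$p'\dot x=-\tfrac12\tfrac d{dt}\|x-q\|^2-\|x-q\|^2.$$
Its transfer function $-s(sI+B)^{-1}$ is not symmetric and has poles $-1\pm\mathrm i$. Nevertheless, by Corollary 1, Smith populations playing a symmetric matrix game emulate it to any accuracy at any given speed.

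**Proposition 4.** For any locally Lipschitz hidden rule and any $L>0$, no affine potential game emulates (21) at speed $L$ with error zero.

**Proof of Proposition 4.** Write $\tilde p=A_0x+\sum_j\mu_jz_ja_j+b_0$. By symmetry, $r_j$ is $a_j'x$ plus an affine function of $z$. Hence
$$\dot{\tilde p}=A_0\dot x+G(x,z),\qquad G:=\sum_j\mu_jv(z_j,r_j)a_j.$$
The map $G$ is Lipschitz. For fixed $z$ it is a gradient in $x$, since each term is $a_j$ times a function of $a_j'x$.

Suppose that $\tilde p=p$ from the initial state $z^*(0)$. For small $t$, use the inputs $x(t)=t\xi$ with $\|\xi\|=L$. Uniformly in $\xi$,
$$A_0\xi+G(t\xi,z(t))=-\xi+tB\xi+O(t^2).$$
Letting $t\to0$ with $\pm\xi$ gives $A_0=-I$. Also $z(t)=z(0)+t\dot z(0)+O(t^2)$, and $\dot z(0)$ does not depend on $\xi$. Therefore
$$G\big(x,z(0)+t\dot z(0)\big)=Bx+O(t^2)\qquad\text{on the circle }\|x\|=tL.$$
The line integral of the left side around the circle is zero. That of the right side is $2\pi t^2L^2+O(t^3)$, a contradiction. $\square$

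### B. Mechanisms That Need Many Hidden Populations

Let $n=2$ and $N\ge2$, and consider
$$\dot q_k=k(x-q_k),\quad q_k(0)=x(0),\qquad p=\sum_{k=1}^N(q_k-x).\tag{22}$$
The same computation, with storage $\frac12\sum_k(x-q_k)^2$, shows that (22) is CCW.

**Proposition 5.** For each $L>0$ there is $e_0>0$ such that every affine potential game emulating (22) at speed $L$ with error less than $e_0$ has at least $N$ hidden populations.

**Proof of Proposition 5.** The functions $e^{kt}$ are linearly independent. So there is an $N$-dimensional space of smooth inputs supported in $(0,1)$ on which $x\mapsto q(1)$ is injective. Take a sphere about zero in that space, small enough that its members are $\mathbb X$-valued and $L$-Lipschitz. Let $e_0>0$ be the minimum over this sphere of
$$\sup_{t\ge0}\Big|\sum_kq_k(1)e^{-kt}\Big|.$$

Suppose that $m<N$ and start the game at $z^*(0)$. The state $z(1)\in\mathbb R^m$ depends continuously on the input. By the Borsuk–Ulam theorem, two inputs $x$ and $-x$ on the sphere give the same $z(1)$. They then give the same $\tilde p$ for all $t\ge1$, while their outputs under (22) are opposite. One of the two errors is therefore at least $e_0$. $\square$

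## VI. Conclusions

Among bounded mechanisms with fading memory, the CCW mechanisms are exactly those that affine potential games with hidden populations can emulate to every accuracy at every speed bound. One prescribed rule satisfying Assumption 2 suffices for all of them. When the CCW property fails, the circulation gives the optimal error.

For a modeler, this means that payoff measurements of finite precision along speed-limited trajectories cannot rule out a symmetric matrix game as the source of such a mechanism, even if it shows resonance or asymmetric cross effects. Two questions remain open: how many hidden populations a given accuracy requires, and whether Assumption 2 can be relaxed to all well-behaved rules.
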